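# A NOTE ON THE INFLUENCE OF THE DESIGN ON THE OPTIMAL RATE IN REGRESSION MODELS WITH A FIXED ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

We study the estimation of a Hölder regression function, or of one of its derivatives, at a point when the errors are additive and i.i.d. with a fixed known density. The optimal rate, understood as the best exponent valid for all large sample sizes, is not determined by the average distribution of the covariables. For lattices with $l=1,2,\dots$ observations per point, the possible sequences of optimal rates are exactly the nondecreasing sequences between the classical rate and the rate for noiseless data. Each is realized by a continuous density arbitrarily close to the normal one. Moreover, for every smoothness and dimension there is a Hölder continuous error density for which the equidistant and the uniform random design have different optimal rates.

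## 1. INTRODUCTION

Consider the regression model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with independent covariables in $\mathbb R^d$, which may be random or nonrandom. The function $m$ has Hölder smoothness $\beta$, and a derivative $D_\gamma m(x_0)$ is to be estimated. The exponents

$$r_*=\frac{\beta-|\gamma|}{2\beta+d},\qquad r^*=\frac{\beta-|\gamma|}{d}$$

are the classical rate of Stone [14] and the rate of interpolation from noiseless data.

Liese and Steinke [9] showed that local polynomial estimators attain $r_*$ whenever the average $\overline\mu_n$ of the distributions of the $X_i$ is locally close to a positive multiple of Lebesgue measure. They also showed that no estimator does better. Under their condition it is therefore irrelevant whether the design is random, equidistant or replicated. Their optimality statement refers to the worst error distribution with bounded variance. They also introduce the model in which the error distribution is specified, and this suggests a question. *Is the optimal rate still the same for all these designs when the error distribution is fixed?*

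The known results point to a positive answer. For normal errors and sufficient smoothness, fixed and random designs are asymptotically equivalent, see Brown et al [2] and Reiß [12]. Errors with a sharp endpoint allow rates faster than $r_*$, governed by the sharpness of the endpoint, see Hall and Van Keilegom [5], Müller and Wefelmeyer [11], Meister and Reiß [10] and Jirak et al [6]. Different rates for fixed and random designs are known in other problems, such as the estimation of edges in images (Korostelev and Tsybakov [8]) and of variances (Wang et al [16], Shen et al [13], and recently Aronow and Lopatto [1]). In the location model, Compton and Valiant [3] used irregular densities depending on $n$ to show that two-point lower bounds need not be attainable. We know of no earlier example of a fixed error density for which two of the designs above have different rates for $D_\gamma m(x_0)$.

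The aim of this paper is to show that the answer is negative, and to describe the effect of replication completely. Every nondecreasing sequence in $[r_*,r^*]$ is the sequence of optimal rates of the lattices with $1,2,\dots$ observations per point. In particular, there is one continuous, nearly normal density for which the lattice has the rate $r_*$, while the lattice with every point used twice has the rate $r^*$. Sampling the lattice with replacement also gives $r^*$, although this does not change $\overline\mu_n$. A second construction separates the equidistant design from the uniform distribution on the cube. In that construction the random design is better for $\beta<2$ and the equidistant design is better for $\beta\ge2$.

Throughout, the error density is known and factors $n^{o(1)}$ are ignored. Our estimators attain the stated rates for all large $n$. The lower bounds for the error hold along subsequences, which is what Definition 5 of [9] requires.

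Section 2 introduces the estimator and the error densities. Section 3 contains the lower bounds and the main theorems. In Section 4 we show that subsequences cannot be avoided in the first example and state what remains open. The longer proofs are collected in Section 5.

## 2. ITERATED LOCAL POLYNOMIAL ESTIMATOR

Fix $\beta=s+\eta$ with an integer $s\ge0$ and $0<\eta\le1$, a multi-index $\gamma$ with $|\gamma|\le s$, a point $x_0\in(0,1)^d$ and $L>0$. Let $\mathcal C$ be the class of functions on $\mathbb R^d$ whose derivatives of order $s$ satisfy a Hölder condition with exponent $\eta$ and constant $L$. "Polynomial" always means a polynomial of degree at most $s$. Adding one to a function in $\mathcal C$ gives a function in $\mathcal C$.

The errors are i.i.d. and independent of the covariables. They have a known density $q$ with mean zero and finite variance. The letters $c,C$ denote positive constants that do not depend on $n$ or $m$, and all $O_P$ statements are uniform in $m\in\mathcal C$.

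For $a>0$ we write

$$h=n^{-a/d},\qquad t=h^\beta,\qquad B_h=x_0+[-h,h]^d .$$

We call $a$ *attainable* if there are estimators $\widehat\theta_n$, possibly randomized, with

$$\widehat\theta_n-D_\gamma m(x_0)=O_P(h^{\beta-|\gamma|})=O_P(n^{-ar^*}). \tag{2}$$

The classical rate corresponds to $a_0=d/(2\beta+d)$.

A design specifies the distributions of $X_1,\dots,X_n$ for all $n$ in an increasing sequence with bounded ratios of consecutive terms. We call it *smooth* if

$$h^{-d}\,\overline\mu_n(x_0+hQ)\to\operatorname{vol}(Q)\quad\text{for all cubes }Q\text{ and all }0<a<1. \tag{3}$$

This is the design condition of [9], imposed at all these bandwidths.

**Example 1.** Let $G_N=\{1/N,2/N,\dots,1\}^d$. The following designs are smooth.

- $\mathsf E_l$: every point of $G_N$ is used $l$ times, and $n=lN^d$.
- $\mathsf S$: the $X_i$ are i.i.d. uniform on $G_N$, and $n=N^d$.
- $\mathsf U$: the $X_i$ are i.i.d. uniform on $[0,1]^d$.

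The designs $\mathsf E_l$ are special cases of Example 2 in [9]. The designs $\mathsf E_1$ and $\mathsf S$ have the same $\overline\mu_n$.

Divide $B_h$ into a fixed number of congruent *cells*. By Markov's inequality for polynomials, this number can be chosen so large that every polynomial $P$ satisfies $|P|\ge\frac12\sup_{B_h}|P|$ on some cell. If every cell contains exactly $M$ given points, then $\sup_{B_h}|P|$ is at most $C$ times the root mean square of $P$ over these points.

Let $f\in\mathcal C$. Suppose that independent variables $V$ are attached to the given points $x$, with $|\mathbb EV-f(x)|\le b$ and variance at most $v$. On $B_h$ the function $f$ differs from a polynomial by $O(t)$. Hence the least squares polynomial $\widehat f$ satisfies

$$\sup_{B_h}|\widehat f-f|=O_P\big(t+b+\sqrt{v/M}\big). \tag{4}$$

By the equivalence of norms on polynomials, $\sup_{B_h}|m-P|=O_P(t)$ implies (2) for $\widehat\theta_n=D_\gamma P(x_0)$. With $V=Y$ we recover the result of [9] that $a_0$ is attainable for smooth designs.

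Now let $q$ be symmetric with characteristic function $\widehat q>0$. To improve a preliminary polynomial $P$, take $l$ further observations $(x_p,Y_p)$ and frequencies $\lambda_1,\dots,\lambda_l$, and put

$$\kappa=\sum_p\lambda_p,\qquad A=\prod_p\widehat q(\lambda_p),\qquad V=\frac1{A\kappa}\sin\Big(\sum_p\lambda_p\big(Y_p-P(x_p)\big)\Big). \tag{5}$$

With $f=m-P$ we have $\mathbb EV=\kappa^{-1}\sin\sum_p\lambda_pf(x_p)$. If the $x_p$ coincide, only the sum $\kappa$ enters, however large the $\lambda_p$ are. This is the principle of beat frequencies, familiar from two-wavelength interferometry [17]. Our estimator repeats the fit (4) with such variables. A *thinned sample* retains every observation independently with a fixed positive probability.

**Proposition 2.** Let the design be smooth and let $q$ be symmetric with $\widehat q>0$. Let $a_0<\bar a<1$ and $\Delta=n^\delta$ with $\delta>0$. Suppose that for every $a\in(a_0,\bar a]$, every thinning probability and all large $n$ there are $l,M,\lambda_1,\dots,\lambda_l$ with

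$$0<\kappa t\le\Delta^{-2},\qquad MA^2\kappa^2t^2\ge1 . \tag{6}$$

Suppose further that, with probability tending to one, the thinned sample contains disjoint $l$-tuples of covariables in $B_h$, with $M$ of them having $x_1$ in each cell, such that each tuple satisfies

$$\Big|\sum_p\lambda_p\big(f(x_p)-f(x_1)\big)\Big|\le C\kappa t\quad\text{for all }f\in\mathcal C\text{ with }\sup_{B_h}|f|\le\Delta t. \tag{7}$$

Then $\bar a$ is attainable.

The proof is given in Section 5.

Let $\varphi$ be the standard normal density and $0<\delta_0\le1/2$. Take a countable list of frequencies $\lambda$, repetitions being allowed, and weights $c_\lambda>0$ with $\sum c_\lambda\le\delta_0/2$. With a normalizing constant $Z\in[1,1+\delta_0]$, put

$$q=\varphi F,\qquad F(y)=\frac1Z\Big(1+\sum_\lambda c_\lambda(1+\cos\lambda y)\Big)=\sum_\omega F_\omega e^{i\omega y}. \tag{8}$$

Here $\omega$ runs through $0$ and the signed entries $\pm\lambda$ of the list. The density $q$ is continuous and symmetric, and $|q/\varphi-1|\le\delta_0$. We have $F_\omega>0$, $\sum F_\omega\le2$ and $c_\lambda/3\le F_{\pm\lambda}\le c_\lambda$. Since $\widehat q(u)=\sum F_\omega e^{-(u+\omega)^2/2}$, it follows that $\widehat q>0$ and $\widehat q(\pm\lambda)\ge c_\lambda/3$.

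**Example 3.** Let $2\ge\alpha_1\ge\alpha_2\ge\dots\ge0$ and $a_l=d/(d+\alpha_l\beta)$. Enumerate all pairs of positive integers as $(l_j,k_j)$ and put $\kappa_j=2^{k_j}$. *Block* $j$ consists of the $l_j$ frequencies

$$\Lambda_j,\ \Lambda_j^2,\ \dots,\ \Lambda_j^{l_j-1},\quad \kappa_j-(\Lambda_j+\dots+\Lambda_j^{l_j-1}),$$

which add up to $\kappa_j$. Each has the weight

$$c_j=\frac{\delta_0}8\,2^{-l_j}k_j^{-2}\kappa_j^{-\alpha_{l_j}/(2l_j)} .$$

Let $\Omega_j$ be the largest modulus of a frequency in the first $j$ blocks, with $\Omega_0=1$. We choose recursively $\Lambda_j=\exp\exp(2\Omega_{j-1}+2\kappa_j)$.

**Example 4.** Put $\nu_0=d/\beta$, $a'=(1+a_0)/2$ and $\bar\beta=\max(1,\beta)$. Choose $\vartheta\in(0,1)$ with

$$\nu_0(1-a')>2(s+2)\vartheta\qquad\text{and, if }\beta<2,\qquad \nu_0(2-\bar\beta)(1-a')>4\vartheta. \tag{9}$$

Define the strictly decreasing function

$$a(\nu)=a_0\Big(1+\frac{2-2\vartheta}{\tau\nu}\Big),$$

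where $\tau$ is so large that $a(\nu_0)<a'$ and $\tau\vartheta>\nu_0+1$. Let $\Lambda_1$ be large and $\Lambda_{j+1}=\Lambda_j^\tau$. *Level* $j$ consists of the frequencies

$$\binom{s+1}p\Lambda_j\quad(1\le p\le s+1),\qquad \Lambda_j+2^k\quad(1\le2^k\le\Lambda_j),$$

each with weight $\Lambda_j^{-\vartheta}$. The resulting density is Hölder continuous of every order below $\vartheta$.

**Theorem 5.**

(a) For the density of Example 3, every $a<a_l$ is attainable under $\mathsf E_l$ and under $\mathsf S$. Every $a<a_1$ is attainable under $\mathsf U$.

(b) For the density of Example 4, every $a<a(\nu_0)$ is attainable under $\mathsf E_1$. If $\beta<2$, some $a>a(\nu_0)$ is attainable under $\mathsf U$.

The proof is given in Section 5.

## 3. OPTIMAL CONVERGENCE RATE

**Definition 6.** The optimal rate for the design $\mathsf D$ and the error density $q$ is

$$r(\mathsf D,q)=r^*\cdot\sup\{a:\ a\text{ is attainable}\}.$$

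For the lower bounds we compare two mixtures, see Tsybakov [15, Chapter 2]. Fix a smooth function $\psi$ supported in $[-1,1]^d$ with $|\psi|\le1$, $2\psi\in\mathcal C$ and $D_\gamma\psi(0)\ne0$. Put $g(x)=t\psi((x-x_0)/h)$, so that $2g\in\mathcal C$.

**Lemma 7.** Let $W$ be a random function, independent of the covariables and errors. Suppose that along a subsequence:

1. With probability tending to one, $2W\in\mathcal C$ and $|D_\gamma W(x_0)|\le\frac14|D_\gamma g(x_0)|$.
2. The variational distance between the distributions of the data under $m=W$ and under $m=g+W$ tends to zero.

Then no exponent larger than $a$ is attainable, even along this subsequence.

*Proof.* Both regression functions belong to $\mathcal C$ with probability tending to one. Given an estimator with error $o_P(h^{\beta-|\gamma|})$, decide whether it is closer to $0$ or to $D_\gamma g(x_0)$. Both error probabilities of this test tend to zero, which contradicts 2. □

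Take $W=0$ and $a=1$. For the designs of Example 1 the expected number of covariables in $B_h$ is bounded, and translation is continuous in $L^1$. Hence for these designs and every $q$

$$r_*\le r(\mathsf D,q)\le r^*. \tag{10}$$

Write $d_H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. This distance dominates the variational distance, and its square is subadditive over products.

**Lemma 8.** Let $q$ have the form (8). Let $\zeta$ be a random variable with $|\zeta|\le t\le1$, and put $p_u(y)=\mathbb E\prod_{p=1}^lq(y_p-u-\zeta)$. For $|u|\le t$,

$$d_H^2(p_u,p_0)\le C^l(t^2+\Psi_l^2),\qquad 
\Psi_l=\sum_{\omega_1,\dots,\omega_l}F_{\omega_1}\cdots F_{\omega_l}\min(1,|\Sigma|t)\,|\mathbb Ee^{i\Sigma\zeta}|,$$

where $\Sigma=\omega_1+\dots+\omega_l$ and $C$ is an absolute constant.

*Proof.* Let $\Phi=\varphi^{\otimes l}$ and $\widetilde p_u(y)=\Phi(y)\,\mathbb E\prod_pF(y_p-u-\zeta)$. Then $\widetilde p_u\ge2^{-l}\Phi$. Since $F\le2$, Jensen's inequality and the formula for the $\chi^2$-distance of normal distributions give

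$$\int\frac{(p_u-\widetilde p_u)^2}{\Phi}\le4^l(e^{4lt^2}-1)\le C^lt^2 .$$

Expanding $F$ gives $|\widetilde p_u-\widetilde p_0|\le2\Psi_l\Phi$. Now apply $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ and the triangle inequality. □

A small random shift $\zeta$ thus removes all combinations of frequencies except those with a small sum. This is the basis of the next result.

**Proposition 9.**

(a) For the density of Example 3, no $a>a_l$ is attainable under $\mathsf E_l$, no $a>a_1$ under $\mathsf U$, and no $a>\lim a_l$ under $\mathsf S$.

(b) For the density of Example 4, no $a>a(\nu_0)$ is attainable under $\mathsf E_1$.

(c) For the density of Example 4 and $\beta\ge2$, no $a>a(\nu_0+\vartheta/2)$ is attainable under $\mathsf U$.

The proof is given in Section 5. We can now state the main results.

**Theorem 10.** There is an error density $q$ with $r(\mathsf E_l,q)=r_l$ for all $l\ge1$ if and only if

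$$r_*\le r_1\le r_2\le\dots\le r^*.$$

In this case, for every $\delta_0>0$, the density can be chosen continuous and symmetric with $|q/\varphi-1|\le\delta_0$ and

$$r(\mathsf U,q)=r_1,\qquad r(\mathsf S,q)=\lim_{l\to\infty}r_l .$$

*Proof.* The bounds are necessary by (10). Monotonicity is necessary because discarding one observation per point turns $\mathsf E_{l+1}$ into $\mathsf E_l$ and changes $n$ by a constant factor. Conversely, define $\alpha_l$ by $r_l=(\beta-|\gamma|)/(d+\alpha_l\beta)$ and apply Theorem 5(a) and Proposition 9(a). □

The density of Example 3 does not depend on $d$, $\beta$ or $\gamma$. With $\alpha_1=2$ and $\alpha_2=\alpha_3=\dots=0$ we therefore obtain a single density such that, for all values of these parameters,

$$r(\mathsf E_1,q)=r(\mathsf U,q)=r_*,\qquad r(\mathsf E_2,q)=r(\mathsf S,q)=r^*. \tag{11}$$

**Theorem 11.** For all $d$, $\beta$ and $\delta_0>0$ there is a symmetric Hölder continuous density $q$ with $|q/\varphi-1|\le\delta_0$ such that, for all $|\gamma|\le s$,

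$$r(\mathsf U,q)>r(\mathsf E_1,q)\quad\text{if }\beta<2,\qquad r(\mathsf U,q)<r(\mathsf E_1,q)\quad\text{if }\beta\ge2.$$

*Proof.* Take the density of Example 4. Theorem 5(b) and Proposition 9(b) give $r(\mathsf E_1,q)=a(\nu_0)r^*$. The first inequality follows from Theorem 5(b) and the second from Proposition 9(c). □

## 4. DISCUSSION

One may ask whether the slow rate in (11) can hold at every sample size, rather than along a subsequence. The following criterion, which does not involve the design, shows that it cannot.

**Proposition 12.** Let the design be smooth. Some $a>a_0$ is attainable along a subsequence if and only if the following condition fails:

$$d_H\big(q,q(\cdot-u)\big)=O(|u|^\theta)\quad\text{as }u\to0,\text{ for every }\theta<1. \tag{12}$$

The proof, in Section 5, uses the score of a smoothed density, as do Gupta et al [4] in the location model. Condition (12) holds when the Fisher information is finite. Under (12) all smooth designs have the optimal rate $r_*$, so the conclusion of [9] remains valid for the fixed density. If one smooth design has a better rate, then every smooth design does better than $r_*$ along some subsequence.

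Our densities oscillate on arbitrarily fine scales, and the estimators use them exactly. The results describe the limits of design conditions based on $\overline\mu_n$ and are not proposals for practice.

Theorem 11 is less complete than Theorem 10. We have not determined which pairs $(r(\mathsf E_1,q),r(\mathsf U,q))$ are possible. The change of direction at $\beta=2$ is proved only for our construction, and other densities may give the opposite inequalities.

## 5. PROOFS

**Proof of Proposition 2.** Pass from $a_0$ to $\bar a$ in a fixed number of steps, so small that $t$ changes by a factor of at most $\Delta^{1/2}$ in each. Assign the observations independently and uniformly to groups, one for each of these exponents.

For $a_0$, condition (3) and Chebyshev's inequality give at least $cnh^d$ observations of the first group in each cell, with probability tending to one. Hence (4) with $V=Y$ yields a polynomial $P$ with

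$$\sup_{B_h}|m-P|=O_P(t). \tag{13}$$

Suppose that (13) holds for one exponent, and let $h,t$ refer to the next. With probability tending to one, $f=m-P\in\mathcal C$ satisfies $\sup_{B_h}|f|\le\Delta t$. Condition on the covariables, the assignment and the errors of the earlier groups. The variables (5) formed from the tuples of the new group are then independent. By (6) and (7),

$$|\mathbb EV-f(x_1)|\le\kappa^2(\Delta t)^3+Ct\le Ct,\qquad \frac{\operatorname{Var}V}M\le\frac1{MA^2\kappa^2}\le t^2 .$$

By (4), the polynomial $P+\widehat f$ satisfies (13) for the new exponent. □

**Proof of Theorem 5.** The numbers of tuples below are sums of indicators. These indicators are either independent or increasing functions of different multinomial counts, and in the latter case they are negatively correlated [7]. So the variance of each sum is at most its mean, and it suffices to compute means. The number $\delta>0$ is always chosen last and sufficiently small.

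(a) We may assume $a_0<\bar a<a_l$. Use the block with $l_j=l$ and $\Delta^{-2}/2<\kappa_jt\le\Delta^{-2}$, and tuples of $l$ observations at the same point. The left side of (7) is zero.

Under $\mathsf E_l$ and $\mathsf S$, a lattice point carries at least $l$ observations of the thinned sample with probability at least $c$. So we can take $M\ge cnh^d$. The same bound holds under $\mathsf U$ for $l=1$. Since $A\ge c(\log n)^{-2l}t^{\alpha_l/2}$,

$$MA^2\kappa^2t^2\ge c\,n^{1-\bar a/a_l}\Delta^{-4}(\log n)^{-4l}\to\infty .$$

(b) Fix $\nu$ with $a(\nu)<a'$, and let $a_0<\bar a<a(\nu)$. For given $n$ choose $\Lambda=\Lambda_j$ with $\Lambda^\nu\le n<\Lambda^{\tau\nu}$.

If $\Lambda t\le\Delta^{-2}$, use single observations with frequency $\Lambda$. Then (7) is trivial and

$$MA^2\kappa^2t^2\ge cnh^{d+2\beta}\Lambda^{2-2\vartheta}\ge cn^{(a(\nu)-\bar a)/a_0}\to\infty .$$

Otherwise choose $\kappa=2^k<\Lambda$ with $\Delta^{-2}/2<\kappa t\le\Delta^{-2}$. It remains to find tuples for which $MA^2\Delta^{-4}\to\infty$ and the left side of (7) is $O(\Delta^{-2})$.

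*The design $\mathsf E_1$.* Let $\nu>\nu_0$. Take $s+2$ consecutive lattice points on a line parallel to a coordinate axis, with the frequencies $\Lambda+\kappa$ and $(-1)^p\binom{s+1}p\Lambda$, $1\le p\le s+1$. These add up to $\kappa$. The sum in (7) is $\Lambda$ times a difference of $f$ of order $s+1$. It is therefore $O(\Lambda n^{-\beta/d})=O(n^{1/\nu-1/\nu_0})$, a negative power of $n$. Moreover

$$MA^2\ge cnh^d\Lambda^{-2(s+2)\vartheta}\ge cn^{1-a'-2(s+2)\vartheta/\nu_0},$$

which is a positive power by (9). Letting $\nu\downarrow\nu_0$ proves the first assertion.

*The design $\mathsf U$ with $\beta<2$.* Use the frequencies $\Lambda+\kappa$ and $-\Lambda$. Fill each cell with disjoint cubes of side

$$w=\min\big\{n^{-1/d},\ h^{1-\bar\beta}(\Lambda\Delta^3)^{-\bar\beta/\beta}\big\},$$

and take one pair from each cube containing at least two points of the thinned sample.

If $\beta\le1$, the sum in (7) is $O(\Lambda w^\beta)$. If $1<\beta<2$, the functions in (7) satisfy $\|\nabla f\|\le C\Delta h^{\beta-1}$ on $B_h$, and the sum is $O(\Lambda w\Delta h^{\beta-1})$. In both cases it is $O(\Delta^{-2})$.

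A cube supplies a pair with probability at least $c(nw^d)^2$. So we can take $M\ge cn^2h^dw^d$, and

$$MA^2\ge c\,\Delta^{-3\bar\beta\nu_0}\,n^{-4\vartheta/\nu}\min\big\{n^{1-a'},\ n^{2-a'(2-\bar\beta)-\bar\beta\nu_0/\nu}\big\}.$$

For $\nu=\nu_0$ and $\delta=0$ this is a positive power of $n$ by (9). It remains so for some $\nu<\nu_0$ and small $\delta$. Since $a(\nu)>a(\nu_0)$, the second assertion follows. □

**Proof of Proposition 9(a) and (b).** By (10) it suffices to consider $a<1$. Let $\chi\ge0$ be smooth and supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\chi(x-z)=1$. Let the $\zeta_z$ be i.i.d. with a smooth density supported in $[-1,1]$. Put $\rho=1/N$ for the lattice designs and $\rho=n^{-3}$ for $\mathsf U$, and define

$$W(x)=\sigma\sum_z\zeta_z\chi(x/\rho-z),\qquad\sigma=\rho^\beta/\log n .$$

For large $n$, condition 1 of Lemma 7 holds and $|W|\le t$.

Given the covariables, the values of $W$ at distinct design points are independent. Under $\mathsf U$ this is true outside an event of probability $O(n^2\rho^d)=o(1)$. At every $x$ one of the weights $\chi(x/\rho-z)$ is at least $2^{-d}$, so

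$$|\mathbb Ee^{iuW(x)}|\le C_p(\sigma|u|)^{-p}\quad\text{for every }p\ge1. \tag{14}$$

Let $l_x$ be the multiplicity of the design point $x$. By Lemma 8 with $\zeta=W(x)$, the conditional squared Hellinger distance between the two mixtures is at most

$$\sum_{x\in B_h,\ l_x\ge1}C^{l_x}(t^2+\Psi_{l_x}^2). \tag{15}$$

(a) Take sample sizes $n\asymp e^{\Omega_J}$ with $J\to\infty$. Then $\Omega_J\le2\log n$, and $\Lambda_j\ge e^n$ for $j>J$. We claim that

$$\Psi_l\le C^l\big(t\log n+t^{\alpha_l/2}\big)\quad\text{for all }l\le n. \tag{16}$$

By (14), the tuples $(\omega_1,\dots,\omega_l)$ with $|\Sigma|\ge e^n/4$ contribute at most $C^lt$. For any other tuple, let $e_{j,p}$ be the number of occurrences of the $p$th frequency of block $j$ with sign $+$, minus the number with sign $-$. Block $j$ contributes

$$e_{j,l_j}\kappa_j+\sum_{p<l_j}(e_{j,p}-e_{j,l_j})\Lambda_j^p$$

to $\Sigma$. Call the block *balanced* if all $e_{j,p}$ are equal, and *complete* if their common value is not zero. We show that

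$$\min(1,|\Sigma|t)\le l\,\Omega_Jt+l\sum_{j\text{ complete}}\min(1,\kappa_jt). \tag{17}$$

This is clear if all blocks $j>J$ are balanced. Otherwise let $j>J$ be the last unbalanced block. As $l\le n\le\log\Lambda_j$, the first $j$ blocks together contribute at least

$$\Lambda_j/2-l(\kappa_j+\Omega_{j-1})\ge e^n/3$$

in modulus. The later blocks must then contribute at least $e^n/12$ in modulus. One of them, say $j'$, is therefore complete with $\kappa_{j'}\ge e^n/(12n)\ge1/t$. So the right side of (17) is at least one, and (17) is proved.

If block $j$ is complete, the tuple contains all its frequencies with a common sign, and in particular $l_j\le l$. The total weight $\sum F_{\omega_1}\cdots F_{\omega_l}$ of such tuples is at most

$$2^{l+1}\binom l{l_j}l_j!\,c_j^{l_j}\le2^{l+1}\binom l{l_j}k_j^{-2}\kappa_j^{-\alpha_{l_j}/2}.$$

Furthermore,

$$\kappa_j^{-\alpha_{l_j}/2}\min(1,\kappa_jt)\le t^{\alpha_{l_j}/2}\le t^{\alpha_l/2}.$$

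Summing over $l_j\le l$ and over $k_j$ proves (16).

Put $\alpha=\alpha_l$ for $\mathsf E_l$, $\alpha=\alpha_1$ for $\mathsf U$, and $\alpha=\lim\alpha_l$ for $\mathsf S$. Under $\mathsf S$ the multiplicities are binomial with mean one, so $\mathbb EC^{l_x}\le e^C$. In all three cases the expectation of (15) is at most $Cnh^dt^\alpha\log^2n$. This tends to zero for $a>d/(d+\alpha\beta)$, and Lemma 7 applies.

(b) Let $\nu<\nu_0$, $a>a(\nu)$ and $n\asymp\Lambda_{j+1}^\nu$. For frequencies in levels above $j$, the product $\sigma|\lambda|$ exceeds a fixed positive power of $n$. By (14) these levels contribute $O(t)$ to $\Psi_1$. The other levels contribute at most $Ct\Lambda_j^{1-\vartheta}\log n$. Hence (15) is at most

$$Cnh^{d+2\beta}\Lambda_j^{2-2\vartheta}\log^2n\le Cn^{(a(\nu)-a)/a_0}\log^2n\to0. \tag{18}$$

Apply Lemma 7 and let $\nu\uparrow\nu_0$. □

**Proof of Proposition 9(c).** A random design contains close pairs, so the slopes of $m$ must be randomized as well as its values. Put

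$$\nu=\nu_0+\vartheta/2,\qquad\Lambda=\Lambda_{j+1},\qquad n=\lceil\Lambda^\nu\rceil,$$

and let $a(\nu)<a<a'$. Define

$$\rho=\Lambda^{-1/\beta},\qquad\Gamma=\Lambda^{\vartheta/(12d)},\qquad w_k=\rho\Gamma^k,\qquad n'=\Lambda^{\nu_0-\vartheta/3}=\rho^{-d}\Gamma^{-4d}.$$

Let $K$ be the largest integer with $w_K\le h/\Gamma$. It is bounded, and $K\ge1$ because (9) gives $(h/\rho)^d\ge c\Lambda^{3\vartheta}$.

*The random function.* Put $\chi_0=\chi$ and $\chi_p(x)=x_p\chi(x)$ for $1\le p\le d$, where $x_p$ is now the $p$th coordinate. Let

$$W(x)=\Gamma^{-1}\sum_{k=1}^Kw_k^\beta\sum_{z:\,w_kz\in B_{3h}}\ \sum_{p=0}^d\zeta_{k,z,p}\,\chi_p(x/w_k-z).$$

The coefficients are i.i.d. with density proportional to $(\sin(u/(2v))/u)^{2v}$ for a fixed integer $v$. Their characteristic function vanishes outside $[-1,1]$.

There are $O(\Lambda^{\nu_0})$ coefficients. For large $v$ they are therefore all bounded by $\Gamma^{1/2}$ with probability tending to one. On this event the requirements in condition 1 of Lemma 7 are met, $|W|\le t$, and $W$ vanishes outside $B_{4h}$.

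*Reduction to the phases.* Write $q$ as a mixture of the following components:

- a density $q_0$, which is (8) restricted to the levels up to $j$;
- the densities $q_\lambda\propto\varphi(y)(1+\cos\lambda y)$ for $\lambda$ in higher levels, with weights at most $2c_\lambda$.

Reveal the component from which each error was drawn. This can only increase the variational distance. With probability tending to one, no level above $j+1$ occurs, since $\tau\vartheta>\nu$, and the set $I$ of observations from level $j+1$ has at most $n'$ elements. Denote their frequencies by $\lambda_i\ge\Lambda$.

For $m=W$ or $m=g+W$, replace $q_0(y-m(X_i))$ by $q_0(y)$ when $i\notin I$. When $i\in I$, replace $q_{\lambda_i}(y-m(X_i))$ by the normalization of

$$\varphi(y)\big(1+\cos\lambda_i(y-m(X_i))\big).$$

All normalizing constants here are $1+O(e^{-\Lambda^2/2})$. Only observations in $B_{4h}$ are affected. The Fisher information of $q_0$ is at most $C\Lambda_j^{2-2\vartheta}\log^2n$. On the event $|W|\le t$, each replacement therefore costs at most $Ct^2\Lambda_j^{2-2\vartheta}\log^2n$ in squared Hellinger distance. By the calculation (18), the total cost tends to zero. Omitting the normalizing constants costs a further $o(1)$ in $L^1$.

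After these changes, the observations outside $I$ do not depend on $m$. Under $m=\iota g+W$, $\iota\in\{0,1\}$, the conditional density of $(Y_i)_{i\in I}$ is

$$\prod_{i\in I}\varphi(y_i)\sum_{e\in\{0,\pm1\}^I}2^{-\sum|e_i|}\exp\Big(\mathrm i\sum_ie_i\lambda_i\big(y_i-\iota g(X_i)\big)\Big)\ \mathbb E_W\exp\Big(-\mathrm i\sum_ie_i\lambda_iW(X_i)\Big).$$

The last factor is zero unless

$$\Big|\sum_ie_i\lambda_i\chi_p(X_i/w_k-z)\Big|\le\Gamma w_k^{-\beta}\quad\text{for all }(k,z,p)\text{ occurring in }W. \tag{19}$$

By Lemma 13 below, with probability tending to one no remaining term involves a point of $B_h$. The density then does not depend on $\iota$, and Lemma 7 completes the proof. □

**Lemma 13.** In this setting, let $\beta\ge2$ and fix $I$ and the $\lambda_i$, with $|I|\le n'$. With probability tending to one, uniformly in these choices, every $e$ satisfying (19) has $e_i=0$ whenever $X_i\in B_h$.

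*Proof.* We use the maximum norm. Fix an integer $R$ with $\Lambda^{\nu_0}\Gamma^{-3dR}\to0$, and put $C_0=2^dR^K(3R+2)$.

A *$0$-knot* is a single element of $I$. For $1\le k\le K$, a *$k$-knot* is a set $T\subset I$ with at least two elements and the following properties:

- $T$ is a disjoint union of fewer than $R$ knots of order $k-1$.
- The points $X_i$, $i\in T$, have diameter at most $3Rw_k$.
- For some signs $e_i=\pm1$,

$$\Big\|\sum_{i\in T}e_i\lambda_i(X_i-X_{i'})\Big\|\le C_0\Gamma w_k^{1-\beta}\quad\text{for all }i'\in T. \tag{20}$$

Knots have bounded size, and whether $T$ is a knot depends only on its own points.

*Knots are rare.* The expected number of $0$-knots in a cube of side $O(w_1)$ is $O(n'w_1^d)=O(\Gamma^{-3d})$. We show by induction that, for $k\ge1$, the expected number of $k$-knots meeting a given cube of side $u\ge w_k$ is at most

$$C\,\Gamma^{-7d}(u/w_k)^d. \tag{21}$$

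A $k$-knot contains a chain of knots $T=T_k\supset\dots\supset T_1$. Choose distinct $i_0,i_1\in T_1$. The set $T\setminus\{i_0,i_1\}$ is a disjoint union of boundedly many knots of orders $k'<k$, each within distance $3Rw_{k'+1}$ of $X_{i_0}$.

Given the signs and all other points, (20) with $i'=i_0$ confines $X_{i_1}$ to a cube of side

$$C\Gamma w_k^{1-\beta}/\Lambda=C\Gamma\rho^\beta w_k^{1-\beta}\le C\Gamma\rho^2/w_k .$$

This is where $\beta\ge2$ is needed. Integrate first over $X_{i_1}$. Given $X_{i_0}$, the smaller knots involve disjoint sets of independent points, and by induction each contributes a bounded factor to the expected count. Finally, $X_{i_0}$ lies in a cube of side $Cu$. The expected count is thus at most $Cn'^2u^d(\Gamma\rho^2/w_k)^d$, which is (21).

In particular, a cube of side $O(w_k)$ contains on average $O(\Gamma^{-3d})$ knots of order $k-1$. By independence, it contains $R$ disjoint ones with probability $O(\Gamma^{-3dR})$. A union bound over $O(\Lambda^{\nu_0})$ cubes gives (i) below, and (21) with $h<\Gamma^2w_K$ gives (ii). With probability tending to one:

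(i) For $1\le k\le K$, no cube of side $8Rw_k$ contains $R$ disjoint knots of order $k-1$.

(ii) No $K$-knot meets $B_h$.

*Solutions of (19) produce knots.* Assume (i) and (ii), and let $e$ satisfy (19). For $k\ge1$, join two indices in the support of $e$ if their points have distance at most $2w_k$. Call the connected components *$k$-clusters*. The $0$-clusters are the single indices of the support. We show by induction that every $k$-cluster $T$ meeting $B_{(2-k/K)h}$ is a $k$-knot.

The case $k=0$ is trivial. For $k\ge1$, start with a $(k-1)$-cluster of $T$ meeting this cube, and add adjacent $(k-1)$-clusters one at a time. Knots of order $k-1$ have diameter at most $3Rw_{k-1}\le w_k$. As long as at most $R$ clusters have been collected, they therefore lie within $3Rw_k=o(h)$ of the starting point, and they are knots by the induction hypothesis. By (i) the number $R$ is never reached. So $T$ has the first two properties of a knot.

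At most $2^dR^k$ values of $z$ satisfy $\chi(X_i/w_k-z)\ne0$ for some $i\in T$. All of them occur in $W$, and the corresponding functions vanish at the other points of the support of $e$. Summing over these $z$, we have for $x=X_i$ and $x'=X_{i'}$ with $i,i'\in T$

$$1=\sum_z\chi(x/w_k-z),$$

$$(x-x')_p=w_k\sum_z\Big[\chi_p(x/w_k-z)+(z-x'/w_k)_p\,\chi(x/w_k-z)\Big].$$

Since $\|z-x'/w_k\|\le3R+1$, the second identity and (19) give (20). If $T$ had only one element, the first identity and (19) would give

$$\Lambda\le C\Gamma w_k^{-\beta}\le C\Lambda\Gamma^{1-\beta},$$

which is false for large $\Lambda$. Hence $T$ is a $k$-knot.

If $e_i\ne0$ for some $X_i\in B_h$, the $K$-cluster of $i$ is a $K$-knot meeting $B_h$. This contradicts (ii). □

**Proof of Proposition 12.** Suppose that (12) holds and $a_0<a<1$. For $\theta$ close to one we have $n\overline\mu_n(B_h)t^{2\theta}\to0$. So Lemma 7 with $W=0$ applies along every subsequence.

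For the converse, let $q_\sigma$ be the density of $\varepsilon+\sigma\xi$, where $\xi$ is an independent standard normal variable. Let $I_\sigma\le\sigma^{-2}$ be its Fisher information. Then

$$d_H\big(q_\sigma,q_\sigma(\cdot-u)\big)\le|u|\sqrt{I_\sigma}/2 .$$

As $q_{2\sigma}$ is a mixture of translates of $q_\sigma$, convexity of $d_H^2$ gives $d_H(q_\sigma,q_{2\sigma})\le\sigma\sqrt{I_\sigma}$. Suppose that $I_\sigma=O(\sigma^{-b})$ for every $b\in(0,1)$. Summation over dyadic scales then gives $d_H(q,q_\sigma)=O(\sigma^{1-b/2})$, and the choice $\sigma=|u|$ yields (12). Hence, if (12) fails, $I_\sigma\ge\sigma^{-b}$ for some $b>0$ along a sequence $\sigma\to0$.

For these $\sigma$ choose $n$ with $n^{-\beta/(2\beta+d)}\asymp\sigma^{10}$, and split the sample at random into two groups. By (13) for $a_0$, the first group yields a polynomial $P$ such that $f=m-P$ is bounded by $\sigma^9$ on the corresponding cube, with probability tending to one. On the second group use

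$$V=S\big(Y+\sigma\xi-P(X)\big)/I_\sigma,\qquad S=-q_\sigma'/q_\sigma,$$

with a new $\xi$ for each observation. Jensen's inequality reduces the following bounds to the normal case:

$$\int S^4q_\sigma\le C\sigma^{-4},\qquad\int\frac{q_\sigma^{(p)}(y-u)^2}{q_\sigma(y)}\,dy\le C\sigma^{-2p}\quad(p=1,2,\ |u|\le\sigma).$$

Taylor's formula and the Schwarz inequality now give

$$|\mathbb EV-f(X)|\le C\sigma^{-3}f(X)^2\le C\sigma^{15},\qquad 
\mathbb EV^2\le\frac{I_\sigma+C\sigma^{-3}|f(X)|}{I_\sigma^2}\le2\sigma^b .$$

For $a>a_0$ sufficiently close to $a_0$ we have $\sigma^{15}\le t$ and $\sigma^b/(nh^d)\le t^2$. By (4), this $a$ is attainable along the chosen sample sizes. □

## REFERENCES

[1] P. M. Aronow and P. Lopatto: Nearly-minimax variance estimation under rough random design. arXiv:2607.13170 (2026).

[2] L. D. Brown, T. T. Cai, M. G. Low, and C.-H. Zhang: Asymptotic equivalence theory for nonparametric regression with random design. Ann. Statist. *30* (2002), 688–707.

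[3] S. Compton and G. Valiant: Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730 (2025).

[4] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant: Finite-sample maximum likelihood estimation of location. Adv. Neural Inform. Process. Systems *35* (2022).

[5] P. Hall and I. Van Keilegom: Nonparametric "regression" when errors are positioned at end-points. Bernoulli *15* (2009), 614–633.

[6] M. Jirak, A. Meister, and M. Reiß: Adaptive function estimation in nonparametric regression with one-sided errors. Ann. Statist. *42* (2014), 1970–2002.

[7] K. Joag-Dev and F. Proschan: Negative association of random variables with applications. Ann. Statist. *11* (1983), 286–295.

[8] A. P. Korostelev and A. B. Tsybakov: Minimax Theory of Image Reconstruction. Springer, New York 1993.

[9] F. Liese and I. Steinke: A note on the rate of convergence of local polynomial estimators in regression models. Kybernetika *37* (2001), 585–603.

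[10] A. Meister and M. Reiß: Asymptotic equivalence for nonparametric regression with non-regular errors. Probab. Theory Related Fields *155* (2013), 201–229.

[11] U. U. Müller and W. Wefelmeyer: Estimation in nonparametric regression with non-regular errors. Comm. Statist. Theory Methods *39* (2010), 1619–1629.

[12] M. Reiß: Asymptotic equivalence for nonparametric regression with multivariate and random design. Ann. Statist. *36* (2008), 1957–1982.

[13] Y. Shen, C. Gao, D. Witten, and F. Han: Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. *48* (2020), 3589–3618.

[14] C. J. Stone: Optimal rates of convergence for nonparametric estimators. Ann. Statist. *8* (1980), 1348–1360.

[15] A. B. Tsybakov: Introduction to Nonparametric Estimation. Springer, New York 2009.

[16] L. Wang, L. D. Brown, T. T. Cai, and M. Levine: Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. *36* (2008), 646–664.

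[17] J. C. Wyant: Testing aspherics using two-wavelength holography. Appl. Optics *10* (1971), 2113–2118.
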